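\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\ul}{\underline}

\begin{document}
\title{\large\bf A sharp subpolynomial error bound for replica exchange Langevin dynamics driven by exponential swap clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf ABSTRACT}\end{center}
The replica exchange preconditioned Crank-Nicolson Langevin dynamic (repCNLD) method of Ou, Zhang and Lin discretizes two Langevin diffusions that exchange temperatures at a state-dependent rate. Its mean squared error against the diffusion with the same Brownian motion was stated to be linear in the step size $\delta$, but the joint law of the two swap sequences was left unspecified. We determine the error for two standard ways of specifying it. Our results hold on a fixed time interval, for distinct temperatures, a positive swapping intensity, and every non-constant energy with Lipschitz gradient, including Gaussian targets. Among co-adapted couplings of the swaps, the smallest error has exact order $\sqrt\delta$. When the swaps are triggered by the same exponential clocks, the error with $N$ steps is
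\[
(\log N)^{-\log_2\log\log N+O(1)},
\]
which decays more slowly than every power of $N$. Our main result is that a better integrator cannot help with the clock-driven diffusion: the same lower bound holds for every algorithm that knows all the clocks and evaluates the Brownian motion at $N$ adaptively chosen times on average. The reason is that each swap can halve the number of correct digits. These bounds concern sample paths, not the distance between laws.

\section{Introduction}

Replica exchange samples a multimodal density by running a cold and a hot Langevin diffusion and letting them swap. Chen et al.\ \cite{chen} studied the resulting process and its Euler discretization. Ou, Zhang and Lin \cite{ou} combined it with the preconditioned Crank-Nicolson scheme \cite{cotter} to obtain the repCNLD method for Bayesian inverse problems. Their Theorem 2.3, adapted from \cite{chen}, states that the mean squared error is $O(\delta)$ when the scheme and the diffusion share a Brownian motion. The noise is additive between swaps, so one might expect this bound to be pessimistic. We ask how small the error can be.

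The answer depends on how the swaps are paired, and there are two usual choices. The first is to thin a common Poisson random measure, which is an instance of a co-adapted coupling. For state-dependent switching with a noise coefficient that is the same in all regimes, Shao \cite{shao} used it to prove an $L^1$ error $O(\sqrt\delta)$. The second is the random time change representation \cite{ek}, in which a swap occurs when the integrated swapping rate reaches an exponential threshold, called a clock. Sharing clocks is a standard way of comparing nearby jump processes \cite{rsk}. Its strong error was analyzed in \cite{rn} for equations without a Brownian part.

In replica exchange, a swap changes the noise coefficient. An error $d$ in a swap time therefore causes an error of order $\sqrt d$ in the position, which in turn displaces the next swap time. We show that, with clocks, this feedback rules out every polynomial rate.

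Equations without polynomial rates were constructed in \cite{hhj} for the Euler scheme, in \cite{jmy} for all methods with fixed evaluation times, and in \cite{yar} for adaptive methods. Qiao, Li and Cao \cite{qlc} recently obtained scalar examples. The rates in \cite{jmy,yar,qlc} can be arbitrarily slow, but the coefficients are built for the purpose and are not all globally Lipschitz. Here the process is an existing sampler with a Lipschitz drift and uniformly elliptic noise. The obstruction is present for every non-constant energy with Lipschitz gradient, and the lower bound is matched by an upper bound. For fixed distinct temperatures, positive swapping intensity and a finite horizon, we prove the following.

\begin{enumerate}
\item With a shared Brownian motion, every co-adapted coupling of the swaps has mean squared error at least a constant times $\sqrt\delta$, and thinning attains this order. The bound of \cite[Theorem 2.3]{ou} thus fails for all such couplings.
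\item No algorithm that knows the clocks and uses $N$ Brownian evaluations on average approximates the endpoint of the clock-driven diffusion with mean squared error below $(\log N)^{-\log_2\log\log N-C}$.
\item The repCNLD scheme driven by the same clocks attains this bound, up to the value of the constant in the exponent.
\end{enumerate}

Section 2 sets up the model and treats co-adapted swaps. Section 3 contains the results on clocks. Examples follow in Section 4 and conclusions in Section 5. The proofs are collected in the Appendix.

\section{Replica exchange pCN Langevin dynamics with shared noise}

\subsection{The diffusion and the scheme}

Fix a symmetric positive-definite matrix $B\in\R^{n\times n}$, temperatures $0<\tau_1<\tau_2$, a swapping intensity $c>0$, a horizon $T>0$ and an initial point $\xi_0\in\R^{2n}$. Our only assumption on the energy $U\in C^1(\R^n)$ is
\begin{equation}\label{ass}
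U\text{ is not constant},\qquad \|\nabla U(x)-\nabla U(y)\|\le K\|x-y\|.
\end{equation}
It follows from the smoothness and dissipativity assumptions of \cite{ou}. Throughout, $C\ge1$ denotes a constant that depends only on these data and may change from line to line.

As in the error analysis of \cite{ou}, the particles exchange temperatures rather than positions; see also \cite{dupuis}. For $x=[x^{(1)};x^{(2)}]\in\R^{2n}$, put
\[
b(x)=-[B\nabla U(x^{(1)});B\nabla U(x^{(2)})],\qquad V(x)=U(x^{(1)})-U(x^{(2)}).
\]
After $j$ swaps the noise matrix is $\sigma_j=\mathrm{diag}(\sqrt{2\tau_1B},\sqrt{2\tau_2B})$ for even $j$, with the two blocks interchanged for odd $j$. The Metropolis swapping rate, computed from the cold energy minus the hot energy, is
\[
\lambda_j(x)=c\min\bigl\{1,\exp\bigl((-1)^j\theta V(x)\bigr)\bigr\},\qquad \theta=\frac1{\tau_1}-\frac1{\tau_2}.
\]

Let $W$ be a Brownian motion in $\R^{2n}$. Let the \emph{clocks} $E_1,E_2,\dots$ be independent standard exponential variables, independent of $W$, and put $\Gamma_j=E_1+\dots+E_j$. The replica exchange diffusion is
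\begin{equation}\label{sde}
\xi_t=\xi_0+\int_0^tb(\xi_s)\dd s+\int_0^t\sigma_{A_s}\dd W_s,\qquad
\Lambda_t=\int_0^t\lambda_{A_s}(\xi_s)\dd s,
\end{equation}
where the $j$-th swap occurs at $T_j=\inf\{t:\Lambda_t\ge\Gamma_j\}$ and $A_t$ counts the swaps in $[0,t]$. Solving from one swap to the next defines $(\xi,A)$ uniquely as a measurable function of $W$ and the clocks.

Let $\delta=T/N$ with $c\delta\le1/2$, and write $t_k=k\delta$, $\ul s=\lfloor s/\delta\rfloor\delta$ and $\eta=2/(2+\delta)$. The interpolated repCNLD scheme of \cite{ou} is
\begin{equation}\label{scheme}
\xi^\delta_t=\xi_0+\eta\int_0^tb(\xi^\delta_{\ul s})\dd s+\eta\int_0^t\sigma_{A^\delta_s}\dd W_s .
\end{equation}
The counter $A^\delta$ starts at zero and is constant on $[t_k,t_{k+1})$. Given the past of the scheme at $t_k$, it increases by one at $t_{k+1}$ with probability $\delta\lambda_{A^\delta_{t_k}}(\xi^\delta_{t_k})$, independently of the Brownian increments after $t_k$. This probability corresponds to the rate
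\begin{equation}\label{ld}
\lambda_j^\delta=-\delta^{-1}\log(1-\delta\lambda_j),\qquad \lambda_j\le\lambda^\delta_j\le\lambda_j+c^2\delta\le2c .
\end{equation}

\subsection{Co-adapted swaps}

We call a coupling of \eqref{sde} and \eqref{scheme} with the same $W$ \emph{co-adapted} if each model keeps its dynamics given the past of both. Precisely, all the processes are adapted to a filtration $(\mathcal F_t)$ in which $W$ is a Brownian motion. Given $\mathcal F_{t_k}$, each of $(W,\xi,A)$ and $(W,\xi^\delta,A^\delta)$ continues with its own law, restarted from its current state.

The basic example is \emph{thinning}. Take a unit-rate Poisson process on $[0,\infty)\times[0,2c]$, independent of $W$. The diffusion swaps at each point $(t,y)$ with $y\le\lambda_{A_{t-}}(\xi_t)$. The scheme swaps at $t_{k+1}$ if some point has $t\in(t_k,t_{k+1}]$ and $y\le\lambda^\delta_{A^\delta_{t_k}}(\xi^\delta_{t_k})$.

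\begin{thm}[Co-adapted discretization error]\label{coad}
Assume \eqref{ass}. For all sufficiently large $N$, every co-adapted coupling satisfies
\[
\E\|\xi_T-\xi^\delta_T\|^2\ge C^{-1}\sqrt\delta .
\]
The thinning coupling satisfies $\E\sup_{t\le T}\|\xi_t-\xi_t^\delta\|^2\le C\sqrt\delta$.
\end{thm}

The upper bound follows the approach of \cite{shao}. The lower bound arises because moving one swap to the grid changes the later swapping rates by order $\sqrt\delta$. With probability of that order, one model then makes a swap that the other misses, and the mismatch lasts for a time of order one. The details are in the Appendix.

\begin{rem}
The term $\mathcal I_2$ in the proof of \cite[Theorem 2.3]{ou} is a constant multiple of the expected time during which the two models assign the temperatures differently. That proof takes the estimate $\mathcal I_2=O(\delta)$ from \cite{chen}. This is the step that fails.
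\end{rem}

\section{Shared swap clocks}

Sharing the clocks seems to avoid this loss, since a slightly wrong rate now only shifts a swap in time. The error turns out to be far larger. Write
\[
\varphi(N)=(\log N)^{-\log_2\log\log N},
\]
and note that $N^\gamma\varphi(N)(\log N)^{-C}\to\infty$ for every $\gamma>0$.

\subsection{A lower bound for all algorithms}

An \emph{algorithm} knows the data of the problem, all the clocks and an independent random seed. At each stage it either requests $W_t$ at a time $t$ of its choice, or stops and returns a vector $\Xi\in\R^{2n}$. Its decisions and output are measurable functions of the clocks, the seed and the values received so far. Its \emph{cost} is the expected number of requests. All other computation is free.

\begin{thm}[No polynomial rate]\label{lower}
Assume \eqref{ass}. For all sufficiently large $N$, every algorithm of cost at most $N$ satisfies
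\[
\E\|\xi_T-\Xi\|^2\ge\varphi(N)(\log N)^{-C}.
\]
The same lower bound holds for $\E\|\xi_T-\Xi\|$.
\end{thm}

We outline the argument, which is given in full in the Appendix. We reflect the Brownian bridge on a short interval that the algorithm rarely inspects, and compare the two solutions. The use of unobserved bridges goes back to \cite{cc}, and the comparison of two solutions is the coupling of noise used in \cite{my,yar,qlc}.

The new step is to show that the two solutions separate. Their integrated rates initially differ by a negative power of $N$. If swaps occur about $h$ apart, a difference $d$ at one swap can become a difference of order $h\sqrt d$ at the next. A similar repeated square root appears in iterated Brownian motion \cite{ck}. The Metropolis rate is constant on one side of the surface $V=0$, and that side changes with each swap. We therefore steer the particles across the surface between consecutive swaps. After about $L=\log_2\log N$ swaps the separation is at least a fixed power of $1/L$. The whole scenario has probability at least $L^{-L}e^{-CL}$, which is the order in the theorem.

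\subsection{Optimality of the repCNLD scheme}

To drive the scheme by the clocks, put $\Lambda^\delta_t=\int_0^t\lambda^\delta_{A^\delta_s}(\xi^\delta_{\ul s})\dd s$ and $T_0^\delta=0$. Let its $j$-th swap time $T^\delta_j$ be the first grid time $t>T^\delta_{j-1}$ with $\Lambda^\delta_t-\Lambda^\delta_{T^\delta_{j-1}}\ge E_j$. Since the clocks are memoryless, this gives exactly the law of \eqref{scheme}.

\begin{thm}[Discretization error with shared clocks]\label{upper}
Assume \eqref{ass}. For all sufficiently large $N$, the clock-driven scheme with $N$ steps satisfies
\[
\varphi(N)(\log N)^{-C}\le\E\|\xi_T-\xi_T^\delta\|^2\le\E\sup_{t\le T}\|\xi_t-\xi_t^\delta\|^2\le\varphi(N)(\log N)^{C}.
\]
\end{thm}

The first inequality is a case of Theorem \ref{lower}. The last is proved in the Appendix.

\begin{rem}
The theorems also hold for the Euler scheme, where $\eta=1$: the last term of \eqref{err} below is then absent. They also hold, with errors measured particle by particle, when each Brownian motion stays attached to a temperature. In that case
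$\sigma_j=\left(\begin{smallmatrix}0&\sqrt{2\tau_2B}\\ \sqrt{2\tau_1B}&0\end{smallmatrix}\right)$
for odd $j$. The proofs use only that $\sigma_0$ and $\sigma_1$ are invertible and that the range of $\sigma_1-\sigma_0$ contains all vectors $[g;-g]$.
\end{rem}

\section{Examples}

\subsection{Gaussian and Gaussian mixture densities}

Take $n=1$, $B=1$ and $U(x)=x^2/2$. This energy satisfies all the assumptions of \cite[Theorem 2.3]{ou}. Between swaps the particles are Ornstein-Uhlenbeck processes, and two solutions with the same noise and temperatures approach each other exponentially fast. Theorems \ref{coad}, \ref{lower} and \ref{upper} apply nonetheless. They apply in the same way to every linear inverse problem with a nondegenerate Gaussian prior and Gaussian noise.

The one-dimensional mixtures tested in \cite{ou} are also covered. For two components with different variances, $U''$ is a bounded function minus the product of the two conditional component probabilities and a quadratic polynomial. This product vanishes at infinity, so \eqref{ass} holds.

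\subsection{A constant energy}

The first condition in \eqref{ass} cannot be dropped. If $U$ is constant, then $\lambda_j=c$, and \eqref{ld} gives $|T_j-T_j^\delta|\le(j+\Gamma_j)\delta$ for shared clocks. Only indices with $\Gamma_j\le2cT$ matter on $[0,T]$, and their number is Poisson distributed. The expected mismatch time is therefore $O(\delta)$. By Lemma \ref{mis} below, so is the mean squared error.

\section{Conclusions}

Under \eqref{ass} and with a shared Brownian motion, the mean squared error of the repCNLD method has order $\sqrt\delta$ for the best co-adapted swaps. With shared clocks it is $(\log N)^{-\log_2\log\log N+O(1)}$, and no method based on point evaluations of the Brownian motion does better. Thus thinning is asymptotically much preferable to shared clocks when the scheme is compared with the diffusion path by path.

The lower bounds come from rare events, and they do not limit the accuracy of the sampler in distribution. We make no claim about couplings outside the two classes considered. We have not determined the bounded term in the exponent, or the best rate for algorithms that may also observe integrals of the Brownian path.

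\section*{Appendix}
\setcounter{lem}{0}
\renewcommand{\thelem}{A.\arabic{lem}}

Throughout, $N$ is sufficiently large and $\varepsilon\in(0,1)$ is a sufficiently small constant. Constants in pathwise estimates do not depend on $\varepsilon$, while constants in lower bounds for probabilities may. We write $L=\log_2\log N$, so that
\[
L^{-L}e^{O(L)}=\varphi(N)(\log N)^{O(1)}.
\]

\subsection*{Preliminary estimates}

The drift is Lipschitz, and the noise terms in \eqref{sde} and \eqref{scheme} are martingales with bounded quadratic variation. For any adapted counters, Gr\"onwall's inequality and the exponential martingale inequality give
\begin{equation}\label{tail}
\Pb\Bigl(\sup_{t\le T}\bigl(\|\xi_t\|+\|\xi^\delta_t\|\bigr)>r\Bigr)\le Ce^{-r^2/C}.
\end{equation}
From \eqref{ass} we have
\begin{equation}\label{lip}
|\lambda_j(x)-\lambda_j(y)|\le C(1+\|x\|+\|y\|)\|x-y\|,\qquad \lambda_j(x)\ge C^{-1}e^{-C\|x\|^2}.
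\end{equation}
Since $1/\eta=1+\delta/2$, the error satisfies
\begin{equation}\label{err}
\xi_t-\xi_t^\delta=\int_0^t\bigl(b(\xi_s)-b(\xi^\delta_{\ul s})\bigr)\dd s+\int_0^t(\sigma_{A_s}-\sigma_{A^\delta_s})\dd W_s+\frac\delta2(\xi_t^\delta-\xi_0).
\end{equation}

\begin{lem}[Mismatch time]\label{mis}
Let $A$ and $A^\delta$ be any counters adapted to a filtration in which $W$ is a Brownian motion, and put $\mu=\int_0^T\Pb(A_t-A_t^\delta\text{ is odd})\dd t$. Then
\[
C^{-1}\mu-C\delta\le\E\|\xi_T-\xi_T^\delta\|^2\le\E\sup_{t\le T}\|\xi_t-\xi_t^\delta\|^2\le C(\mu+\delta).
\]
\end{lem}
\begin{proof}
Let $Z_t$ be the sum of the two integrals in \eqref{err}. By \eqref{tail}, the supremum of the remaining term has second moment $O(\delta^2)$. Also $\E\|\xi_t^\delta-\xi^\delta_{\ul t}\|^2\le C\delta$, so the drift of $Z$ has second moment at most $C(\E\|Z_t\|^2+\delta)$. Doob's and Gr\"onwall's inequalities give the upper bound. It\^o's formula gives
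\[
\frac{\dd}{\dd t}\E\|Z_t\|^2\ge-C\E\|Z_t\|^2-C\delta+\|\sigma_1-\sigma_0\|_F^2\,\Pb(A_t-A_t^\delta\text{ is odd}).
\]
Multiplying by $e^{Ct}$ and integrating gives the lower bound.
\end{proof}

Choose $z$ with $\nabla U(z)\ne0$ and put $x^*=[z;z]$. Then $V(x^*)=0$ and $v=\nabla V(x^*)=[\nabla U(z);-\nabla U(z)]\ne0$. Let $u=v/\|v\|$, choose $w$ with $(\sigma_1-\sigma_0)w=u$, and put $w_j=(-1)^{j-1}w$. Thus $(\sigma_j-\sigma_{j-1})w_j=u$ for all $j\ge1$.

Let $\mathcal B(r)$ be the closed ball of radius $r$ about $x^*$. Let $\mathcal S_j(r)\subset\mathcal B(r)$ be the closed ball of radius $r/4$ about $y_j(r)=x^*-(-1)^jru/2$.

\begin{lem}[Local form of the rate]\label{geo}
There is $r_0>0$ such that the following hold for $0<r\le r_0$ and $j\ge0$.
\begin{enumerate}[(i)]
\item $\lambda_j\ge3c/4$ on $\mathcal B(2r)$, and $\|\nabla\lambda_j-(-1)^jc\theta v\|\le Cr$ on $\mathcal S_j(r)$.
\item If $x,y\in\mathcal B(2r)$ and $\|x-y-\rho u\|\le\rho/4$ for some $\rho>0$, then
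\[
0\le(-1)^j\bigl(\lambda_j(x)-\lambda_j(y)\bigr)\le C\rho .
\]
If also $x,y\in\mathcal S_j(r)$, the middle expression is at least $\rho/C$.
\end{enumerate}
\end{lem}
\begin{proof}
On $\mathcal B(2r)$ we have $|V|\le Cr$ and $\|\nabla V-v\|\le2Kr$. On $\mathcal S_j(r)$ we have $(-1)^jV\le-\|v\|r/4+Kr^2/2<0$ for small $r$, so $\lambda_j=c\exp((-1)^j\theta V)$ there. This gives (i). In (ii), the mean value theorem gives $\|v\|\rho/2\le V(x)-V(y)\le2\|v\|\rho$ for small $r$. Now $(-1)^j\lambda_j$ is a nondecreasing function of $V$ with slope at most $c\theta$. On the values of $V$ taken in $\mathcal S_j(r)$, the slope is at least $3c\theta/4$.
\end{proof}

Let $\bar\xi_t=\xi_0+\int_0^tb(\bar\xi_s)\dd s+\sigma_0W_t$ be the solution without swaps.

\begin{lem}[Steering]\label{tube}
(i) If $f:[0,a]\to\R^{2n}$ is Lipschitz and $f(0)=0$, then
\[
\Pb\Bigl(\sup_{t\le a}\|W_t-f(t)\|\le r\Bigr)\ge\exp\Bigl(-\tfrac12\mathrm{Lip}(f)^2a-5n^2a/r^2\Bigr).
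\]
(ii) Let $t_*\in[T/4,T/2]$, $y\in\mathcal B(r_0)$ and $0<r\le1$. There is an event determined by $W|_{[0,t_*]}$, of probability at least $e^{-C/r^2}$, on which $\|\bar\xi_{t_*}-y\|\le Cr$ and $\sup_{t\le t_*}\|W_t\|\le C$.
\end{lem}
\begin{proof}
A scalar Brownian motion stays in $[-s,s]$ up to time $a$ with probability at least $\exp(-\pi^2a/(8s^2))$. Applying this to each coordinate with $s=r/\sqrt{2n}$ proves (i) for $f=0$. The Cameron-Martin formula, Jensen's inequality and the symmetry of the centered tube give the general case.

For (ii), let $\gamma$ be the linear path from $\xi_0$ to $y$ on $[0,t_*]$. Apply (i) to $f(t)=\sigma_0^{-1}(\gamma(t)-\xi_0-\int_0^tb(\gamma(s))\dd s)$, which has $\mathrm{Lip}(f)\le C$. On the tube, Gr\"onwall's inequality gives $\|\bar\xi-\gamma\|\le Cr$.
\end{proof}

\subsection*{Proof of Theorem \ref{coad}}
\begin{proof}
Let $\hat\xi$ solve \eqref{scheme} with $A_{\ul s}$ in place of $A_s^\delta$. Since $\Pb(A_t\ne A_{\ul t})\le c\delta$, Lemma \ref{mis} gives $\E\sup_{t\le T}\|\xi_t-\hat\xi_t\|^2\le C\delta$. Let $\nu$ be the first $k$ for which $A_{t_k}-A^\delta_{t_k}$ is odd. On $\{\nu>k\}$ we have $\xi^\delta=\hat\xi$ on $[0,t_{k+1}]$.

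\emph{Upper bound.} Under thinning, $\nu=k+1$ requires one of two events in $(t_k,t_{k+1}]$. Either there are at least two Poisson points, or there is a point $(t,y)$ with $y$ between $\lambda_{A_{t_k}}(\xi_t)$ and $\lambda^\delta_{A_{t_k}}(\hat\xi_{t_k})$. The compensation formula, \eqref{ld}, \eqref{tail}, \eqref{lip} and the Cauchy-Schwarz inequality give
\[
\Pb(\nu=k+1)\le C\delta^2+\int_{t_k}^{t_{k+1}}\E\bigl|\lambda_{A_{t_k}}(\xi_t)-\lambda^\delta_{A_{t_k}}(\hat\xi_{t_k})\bigr|\dd t\le C\delta^{3/2}.
\]
Hence $\mu\le T(\Pb(\nu\le N)+c\delta)\le C\sqrt\delta$, and Lemma \ref{mis} applies.

\emph{Lower bound.} For a co-adapted coupling, put
\[
p_k=\Pb(A_{t_{k+1}}-A_{t_k}\text{ is odd}\mid\mathcal F_{t_k}),\qquad q_k=\delta\lambda_{A_{t_k}}(\hat\xi_{t_k}).
\]
Up to $O(\delta^2)$, $p_k$ is the conditional expectation of $\int_{t_k}^{t_{k+1}}\lambda_{A_{t_k}}(\xi_t)\dd t$. By \eqref{lip},
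\begin{equation}\label{pk}
|p_k-\delta\lambda_{A_{t_k}}(\xi_{t_k})|\le C(1+\|\xi_{t_k}\|^2)\delta^{3/2}.
\end{equation}
We claim that there are constants $s_0\in(0,T/6]$ and $p>0$ such that
\begin{equation}\label{claim}
\Pb\bigl(|p_k-q_k|\ge\delta^{3/2}\bigr)\ge p\quad\text{for } t_k\in I=[T/4+2s_0,\,T/4+3s_0].
\end{equation}

By co-adaptedness, $p_k$ is a fixed function of $(\xi_{t_k},A_{t_k})$. The claim thus concerns only the law of $(W,\xi,A)$, and we may use the clock construction. Let $\kappa\ge1$ be a constant to be chosen, and take $\delta$ so small that $\kappa\sqrt\delta\le1$. For each $i$ with $t_i\in[T/4,T/4+s_0]$, let $G_i$ be the event that all of the following hold:
\begin{enumerate}[(a)]
\item the event of Lemma \ref{tube}(ii) occurs, with $t_*=t_i$, $y=y_1(r_0)$ and $r=\varepsilon$;
\item $\|W_{t_i+s}-W_{t_i}-\kappa\sqrt\delta\,(2s/\delta-1)^+w\|\le\sqrt\delta$ for $0\le s\le\delta$;
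\item $\|W_t-W_{t_{i+1}}\|\le\varepsilon$ for $t_{i+1}\le t\le T$;
\item $\sum_{l<N,\,l\ne i}\sup_{t_l\le t\le t_{l+1}}\|W_t-W_{t_l}\|\le2T\delta^{-1/2}\,\E\sup_{t\le1}\|W_t\|$;
\item $T_1\in(t_i,t_i+\delta/2]$ and $E_2>cT$.
\end{enumerate}
Conditions (a)--(c) are independent, and their probabilities are bounded below uniformly in $i$ and $\delta$ by Lemma \ref{tube}. Condition (d) fails with probability $O(\delta)$ by Chebyshev's inequality. Given a path satisfying (a)--(d), we have $\bar\xi\in\mathcal B(2r_0)$ on $[t_i,t_i+\delta/2]$. So (e) has conditional probability at least $e^{-2cT}(1-e^{-3c\delta/8})$. The events $G_i$ are disjoint and there are at least $s_0/(2\delta)$ of them. Their union therefore has probability at least some $p>0$ independent of $\delta$.

On $G_i$ there is exactly one swap in $[0,T]$ and $W$ is bounded, so $\xi$ and $\hat\xi$ are bounded by $C$. Here and in the next estimates, $C$ does not depend on $\kappa$ or $s_0$. For small $\varepsilon$, $s_0$ and $\delta$, we have $\|\xi_t-y_1(r_0)\|\le r_0/8$ on $I$. Conditions (b) and (d) give $\int_0^T\|\hat\xi_s-\hat\xi_{\ul s}\|\dd s\le C\sqrt\delta$. By \eqref{err}, the difference $Z=\xi-\hat\xi$ satisfies
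\[
Z_t=\int_0^t\bigl(b(\xi_s)-b(\hat\xi_s)\bigr)\dd s+(\sigma_1-\sigma_0)(W_{t\wedge t_{i+1}}-W_{t\wedge T_1})+O(\sqrt\delta).
\]
The middle term vanishes for $t\le t_i$, is always $O(\kappa\sqrt\delta)$, and equals $\kappa\sqrt\delta\,u+O(\sqrt\delta)$ for $t\ge t_{i+1}$. Gr\"onwall's inequality gives $\|Z\|\le C\sqrt\delta$ on $[0,t_i]$ and $\|Z\|\le C\kappa\sqrt\delta$ on $[0,T]$. Hence, for $t_k\in I$,
\[
\|Z_{t_k}-\kappa\sqrt\delta\,u\|\le C(1+s_0\kappa)\sqrt\delta\le\kappa\sqrt\delta/4,
\]
provided $s_0$ is small and $\kappa$ is large. For small $\delta$, both $\xi_{t_k}$ and $\hat\xi_{t_k}$ lie in $\mathcal S_1(r_0)$. Lemma \ref{geo}(ii) and \eqref{pk} give $|p_k-q_k|\ge(\kappa/C-C)\delta^{3/2}$. Taking $\kappa$ large proves \eqref{claim}.

On $\{\nu>k\}$, the two parities change at the next step with conditional probabilities $p_k$ and $q_k$. Thus $\Pb(\nu=k+1\mid\mathcal F_{t_k})\ge|p_k-q_k|$ there. Put $P=\Pb(\nu\delta\le7T/8)$. If $P\le p/2$, then
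\[
P\ge\sum_{t_k\in I}\Pb(\nu=k+1)\ge\frac{s_0}{2\delta}\,\delta^{3/2}(p-P)\ge\frac{s_0p}4\sqrt\delta .
\]
So $P\ge\sqrt\delta/C$ in either case. Let $s_1=\min\{T/8,1/(4c)\}$. Given the past at time $\nu\delta$, each model swaps within the next $s_1$ time units with probability at most $1/4$. Therefore $\mu\ge s_1P/2$, and Lemma \ref{mis} completes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{lower}}
\begin{proof}
Put $m=\lceil L\rceil+1$, $h=T/(6m)$ and $\ell=T/(4N^3)$.

\emph{Step 1: reduction to two solutions.} Divide $[T/4,T/2]$ into $N^3$ intervals of length $\ell$. Since the cost is at most $N$, one of them has an interior $J=(t_-,t_+)$ that receives a request with probability at most $N^{-2}$. Let $W'$ equal $W$ outside $J$, and let its Brownian bridge on $J$ be the negative of that of $W$. Then $W'$ is a Brownian motion independent of the clocks and the seed. Let $\xi',\Lambda',T_j'$ be given by \eqref{sde} with $W'$ and the same clocks, and put
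\[
Z=\xi-\xi',\qquad D=\Lambda-\Lambda'.
\]
If the algorithm run on $W$ makes no request in $J$, it returns the same output on $W'$. The triangle inequality on this event, and the Cauchy-Schwarz inequality with \eqref{tail} on its complement, give
\begin{equation}\label{red}
\E\|Z_T\|^q\le2^q\,\E\|\xi_T-\Xi\|^q+C/N,\qquad q=1,2 .
\end{equation}

Let $\mathcal F_t$ be generated by all the clocks and $W|_{[0,t]}$. For $t\ge t_+$, both solutions are adapted and are driven by the same increments. The drift of $Z$ has norm at most $C\|Z\|$, so by It\^o's formula $e^{2Ct}\|Z_t\|^2$ is a submartingale on $[t_+,T]$. Doob's inequality gives
\begin{equation}\label{doob}
\E\|Z_T\|^2\ge C^{-1}h^{16}\,\Pb\Bigl(\sup_{t_+\le t\le T}\|Z_t\|>h^8\Bigr).
\end{equation}

Put $R_j=T_j\wedge T_j'$ and $d_j=|D_{R_j}|$. Call the index $j$ \emph{good} if both solutions have made $j-1$ swaps before $R_j$ and
\[
t_+<R_j\le t_++3jh,\quad \xi_{R_j},\xi'_{R_j}\in\mathcal B(\sqrt h),\quad d_j>0,\quad \|Z_{R_j}\|\le d_j/h^2 .
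\]

\emph{Step 2: the first swap.} We show that
\begin{equation}\label{first}
\Pb\bigl(1\text{ is good and }N^{-5}\le d_1\le h^8\bigr)\ge e^{-C/h}.
\end{equation}
Bars denote quantities computed without swaps. Require the event of Lemma \ref{tube}(ii) with $t_*=t_-$, $y=y_0(\sqrt h)$ and $r=\varepsilon\sqrt h$, together with
\begin{align*}
\|W_{t_-+s}-W_{t_-}-\ell^{-1/2}\min\{s,\ell-s\}\sigma_0^{-1}u\|&\le\varepsilon\sqrt\ell,&&0\le s\le\ell,\\
\|W_{t_++s}-W_{t_+}\|&\le\varepsilon\sqrt h,&&0\le s\le3h .
\end{align*}
The three conditions are independent and, by Lemma \ref{tube}, have joint probability at least $e^{-C/h}$. Under them, on $[t_-,t_++3h]$ both $\bar\xi$ and $\bar\xi'$ stay within $C(\varepsilon\sqrt h+\sqrt\ell+h)$ of $y_0(\sqrt h)$. Hence they stay in $\mathcal S_0(\sqrt h)$.

The difference $W-W'$ is twice the bridge on $J$ and vanishes elsewhere. Gr\"onwall's inequality therefore gives
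\[
\bar Z_{t_-+s}=2\ell^{-1/2}\min\{s,\ell-s\}u+O(\varepsilon\sqrt\ell+\ell^{3/2}),\qquad0\le s\le\ell,
\]
and $\|\bar Z_t\|\le C\ell^{3/2}$ on $[t_+,t_++3h]$. Integrating the difference of the rates with Lemma \ref{geo}(i), we obtain
\[
\bar D_t=\ell^{3/2}\Bigl(\tfrac12c\theta\|v\|+O(\varepsilon+\sqrt h)\Bigr),\qquad t_+\le t\le t_++3h .
\]
Finally, require $0<E_1-\max\{\bar\Lambda_{t_+},\bar\Lambda'_{t_+}\}\le ch$. Given $W$, this has probability at least $h/C$. Both rates are at least $3c/4$, so $t_+<R_1\le t_++4h/3$. Up to $R_1$ the barred and unbarred quantities agree. Thus $\ell^{3/2}/C\le d_1\le C\ell^{3/2}$ and $\|Z_{R_1}\|\le Cd_1$. Since $\ell^{3/2}$ has order $N^{-9/2}$, this proves \eqref{first}.

\emph{Step 3: one swap takes a square root.} Suppose that $j$ is good, $d_j\le h^8$ and $ch\le E_{j+1}\le2ch$. We show that, given $\mathcal F_{R_j}$, with probability at least a constant $p>0$ independent of $j$ and $N$,
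\begin{equation}\label{amp}
j+1\text{ is good}\quad\text{and}\quad h^2\sqrt{d_j}\le d_{j+1}\le\|Z_{R_{j+1}}\| .
\end{equation}
Interchanging the solutions if necessary, assume that $\xi$ swaps at $R=R_j$. Then $\Lambda_R=\Gamma_j$ and $\Lambda'_R=\Gamma_j-d_j$. Put $a=d_j/c$ and $R'=R+2a$. Let $\gamma:[0,3h]\to\mathcal B(\sqrt h)$ start at $\xi_R$, equal $y_j(\sqrt h)$ on $[h/8,3h/8]$, equal $x^*$ on $[h/2,3h]$, and be linear on the two remaining intervals. Then $\mathrm{Lip}(\gamma)\le C/\sqrt h$. Require
\begin{align}
\|W_{R+s}-W_R-\sqrt a\min\{s/a,1\}w_j\|&\le\varepsilon\sqrt a,&&0\le s\le2a,\label{t1}\\
\|\xi_R+\sigma_j(W_{R'+s}-W_{R'})-\gamma(s)\|&\le\varepsilon\sqrt h,&&0\le s\le3h.\label{t2}
\end{align}
Both $a$ and $\gamma$ are $\mathcal F_R$-measurable. By the strong Markov property and Lemma \ref{tube}(i), these conditions have conditional probability at least a constant $p>0$. We check that they imply \eqref{amp}.

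The rates are at most $c$, so $R_{j+1}\ge R+h\ge R'+h/2$. On $[R,R']$ both solutions move by $O(\sqrt a)=O(h^4)$ and remain in $\mathcal B(2\sqrt h)$. Their rates lie in $[3c/4,c]$, so $T'_j-R\in[a,4a/3]$. Now
\[
Z_{R'}=Z_R+\int_R^{R'}\bigl(b(\xi_s)-b(\xi'_s)\bigr)\dd s+(\sigma_j-\sigma_{j-1})(W_{T'_j}-W_R).
\]
The first term has norm at most $d_j/h^2\le Ch^2\sqrt a$, and the second is $O(a^{3/2})$. By \eqref{t1}, the third is $\sqrt a\,u+O(\varepsilon\sqrt a)$.

From $R'$ until $R''=R_{j+1}\wedge(R+3h)$, the two noise terms agree. Gr\"onwall's inequality gives
\begin{equation}\label{cone}
\|Z_t-\sqrt a\,u\|\le C(\varepsilon+h)\sqrt a\le\sqrt a/4,\qquad R'\le t\le R''.
\end{equation}
By \eqref{t2}, on this interval both solutions stay within $\varepsilon\sqrt h+Ch\le\sqrt h/4$ of $\gamma(t-R')$. In particular, their rates remain at least $3c/4$. Since $E_{j+1}\le2ch$, we get $R''=R_{j+1}\le R+8h/3$. At that time $\gamma$ has reached $x^*$, so both solutions lie in $\mathcal B(\sqrt h)$.

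By \eqref{cone} and Lemma \ref{geo}(ii), we have $0\le(-1)^j\dot D_t\le C\sqrt a$ on $(R',R_{j+1})$. On $[R'+h/8,R'+3h/8]$ both solutions lie in $\mathcal S_j(\sqrt h)$, so $(-1)^j\dot D_t\ge\sqrt a/C$ there. Moreover, $|D_{R'}|\le3d_j\le Ch^4\sqrt a$. Consequently,
\[
C^{-1}h\sqrt a\le d_{j+1}\le Ch\sqrt a,\qquad \tfrac34\sqrt a\le\|Z_{R_{j+1}}\|\le\tfrac54\sqrt a .
\]
For small $h$ this gives $h^2\sqrt{d_j}\le d_{j+1}\le\|Z_{R_{j+1}}\|\le d_{j+1}/h^2$, which proves \eqref{amp}.

\emph{Step 4: iteration.} Let $\mathcal K=\{ch\le E_j\le2ch\text{ for }2\le j\le m\}$. This event belongs to $\mathcal F_0$ and has probability at least $(h/C)^m$. It is independent of the event in \eqref{first}, which depends only on $(W,E_1)$. Let $H_j$ be the event that at least one of the following holds:
\begin{enumerate}[(a)]
\item some index $i\le j$ is good and has $\|Z_{R_i}\|>h^8$;
\item $j$ is good and $h^4N^{-5\cdot2^{1-j}}\le d_j\le h^8$.
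\end{enumerate}
By \eqref{first}, $\Pb(H_1\cap\mathcal K)\ge e^{-C/h}(h/C)^m$. Alternative (a) persists from $j$ to $j+1$. Alternative (b) together with \eqref{amp} implies (b) for $j+1$ if $d_{j+1}\le h^8$, and (a) otherwise. Step 3 therefore gives
\[
\Pb(H_{j+1}\cap\mathcal K)\ge p\,\Pb(H_j\cap\mathcal K),\qquad j<m .
\]
For $j=m$, alternative (b) is impossible, because $N^{-5\cdot2^{1-m}}\ge e^{-5}>h^4$. Since $t_++3mh\le T$, we conclude that
\[
\Pb\Bigl(\sup_{t_+\le t\le T}\|Z_t\|>h^8\Bigr)\ge e^{-C/h}(ph/C)^m\ge L^{-L}e^{-C'L}
\]
for a constant $C'$. By \eqref{doob}, $\E\|Z_T\|^2\ge L^{-L}e^{-CL}$. By \eqref{tail}, $\E\|Z_T\|^2\le L\,\E\|Z_T\|+Ce^{-L^2/C}$, so $\E\|Z_T\|$ has a lower bound of the same form. The term $C/N$ in \eqref{red} is negligible in comparison, and both assertions follow.
\end{proof}

\subsection*{Proof of Theorem \ref{upper}}
\begin{proof}
Only the last inequality remains. Put $m=\lfloor L-3\log_2L\rfloor$, and let $G$ be the event that
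\begin{gather*}
\Gamma_m>2cT,\qquad\sup_{t\le T}\bigl(\|\xi_t\|+\|\xi^\delta_t\|\bigr)\le L,\\
\|W_t-W_s\|\le(\log N)\sqrt{|t-s|+\delta}\quad\text{for all }s,t\le T .
\end{gather*}
We use \eqref{tail} for the second condition, and a union bound over cells and pairs of grid points for the third. This gives
\[
\Pb(G^c)\le\frac{(2cT)^m}{m!}+Ce^{-L^2/C}+CN^2e^{-(\log N)^2/C}\le L^{-L}e^{C'L}
\]
for a constant $C'$. By \eqref{tail} again, $G^c$ contributes at most $L^2\Pb(G^c)+Ce^{-L^2/C}$ to $\E\sup_{t\le T}\|\xi_t-\xi_t^\delta\|^2$. This has the required order.

We now work on $G$. Let $M$ denote a quantity of the form $e^{CL^2}$, where $C$ may change between occurrences but does not depend on $j$. Such a quantity absorbs powers of $L$ and of $\log N=2^L$. By \eqref{lip}, the rates are $M$-Lipschitz and at least $1/M$ on the ball of radius $L$ about the origin. Put
\[
z_0=\delta,\qquad z_j=\delta+\max_{1\le i\le j}|T_i\wedge T-T_i^\delta\wedge T|,\qquad \rho_j=T_j\wedge T^\delta_j\wedge T .
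\]
Note that $\delta\le z_j\le2T$, so $z_j\le C\sqrt{z_j}$.

Let $1\le j\le m$ and $t\le\rho_j$. The stochastic integral in \eqref{err} equals
\[
\sum_{i=1}^{j-1}(\sigma_i-\sigma_{i-1})\bigl(W_{t\wedge T_i^\delta}-W_{t\wedge T_i}\bigr),
\]
which has norm at most $M\sqrt{z_{j-1}}$. Also $\|\xi^\delta_t-\xi^\delta_{\ul t}\|\le M\sqrt\delta$. Gr\"onwall's inequality gives
\begin{equation}\label{pos}
\|\xi_t-\xi_t^\delta\|+\|\xi_t-\xi^\delta_{\ul t}\|\le M\sqrt{z_{j-1}},\qquad t\le\rho_j .
\end{equation}
Before $\rho_j$, the counters differ for a total time of at most $mz_{j-1}$. With \eqref{ld} and \eqref{pos}, this gives $|\Lambda_{\rho_j}-\Lambda^\delta_{\rho_j}|\le M\sqrt{z_{j-1}}$.

If $\rho_j=T$, then $z_j=z_{j-1}$. Otherwise, one integrated rate has reached $\Gamma_j$ at $\rho_j$, and the other is at least $\Gamma_j-M\sqrt{z_{j-1}}$. The latter grows at rate at least $1/M$ until time $T$. It does not exceed $\Gamma_j+2cj\delta$ before its own $j$-th swap, since the scheme overshoots each clock by at most $2c\delta$. In both cases,
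\[
z_j\le M\sqrt{z_{j-1}} .
\]
Fix one value of $M$ for which this inequality and \eqref{pos} hold for all $j\le m$. By induction, $z_j\le M^2\delta^{2^{-j}}$.

Since $\Gamma_m>2cT$, we have $\rho_m=T$. Moreover, $2^{-m}\ge L^3/\log N$ and $\log(1/\delta)\ge\frac12\log N$. Hence \eqref{pos} gives
\[
\sup_{t\le T}\|\xi_t-\xi_t^\delta\|^2\le M^4\delta^{2^{-m}}\le e^{CL^2-L^3/2}\le L^{-L}\quad\text{on }G .
\]
Adding the contribution of $G^c$ completes the proof.
\end{proof}
\end{document}
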